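# On the Role of Each Hidden Layer in the Overfitted Three-Layer Neural Tangent Kernel Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of the minimum-norm interpolator in a 3-layer NTK model with $n$ samples, hidden widths $p_1,p_2$, and fixed input dimension $d\ge3$. Ju, Lin and Shroff (2022) bounded this error when both widths exceed $n^4$. We show that a first layer of **constant** width and a second layer of nearly linear width suffice. With $h=n^{-1/(d-1)}$, the noiseless $L^2$ error on their learnable set is, up to logarithms, at most
$$h^d+\sqrt{h/p_2}+\sqrt{\min\{h^3/p_1,\,h^d\}},$$
and noise is amplified only logarithmically. For $d\ge4$ and $p_1$ slightly above $h^{3-d}$, we prove a lower bound that matches all three terms up to logarithms. Thus the two layers have the same descent exponent $1/2$, but at equal widths the second contributes about $n^{2/(d-1)}$ times more squared error. We also bound the error when both layers are much narrower than $n$.

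## 1 Introduction

Neural tangent kernel (NTK) models (Jacot et al., 2018) give a tractable setting in which to ask why networks that fit their training data exactly can generalize. Ju, Lin and Shroff (2022), abbreviated JLS below, studied the 3-layer model with a trained middle layer. Their bound decreases like $n^{-1/2}$ in the sample size, like $p_2^{-1/2}$ in the second width, and like $(\log p_1/p_1)^{1/4}$ in the first. The width terms and the noise are multiplied by a factor larger than $\sqrt n$, and both widths must exceed $n^4$.

This leaves two questions. First, how wide does each layer need to be? Second, is the difference between the layers a property of the model, or only of the bound? We address both.

**Sharpening the Generalization Bound:** Theorem 1 improves the rate in $n$ to $n^{-d/(d-1)}$ and the exponent of $p_1$ to $1/2$. In the $L^2$ error, additional samples now reduce both width terms. The theorem needs $p_2$ nearly linear in $n$, while $p_1$ need not grow at all.

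**Comparing the Two Hidden Layers:** Theorem 2 gives matching lower bounds. It confirms the conjecture of JLS that the second layer matters more, and shows that the reason is a factor depending on $n$, not a different exponent of the width.

**Narrow Hidden Layers:** Theorem 3 lets one width compensate for the other. For $d\ge5$, it gives vanishing noiseless error with two layers of width about $n^{d/(2(d-1))}$.

The closest earlier work is JLS, which builds on the 2-layer analysis of Ju et al. (2021). E et al. (2019) bound the error of minimum-norm random feature models, and Montanari and Zhong (2022) treat 2-layer NTK interpolation in growing dimension. Nguyen et al. (2021) and Bombari et al. (2022) bound the smallest eigenvalue of deep NTKs at small widths, also in growing dimension. In fixed dimension, Karhadkar et al. (2024) do so using the hemisphere transform; for uniform data, their deep result needs a first layer of width about $n^{1+8/(d-1)}$. Zhou et al. (2026) obtain optimal rates for gradient methods on deep networks of polynomial width. At infinite width, Term A below is the rate expected from the known spectrum (Bietti and Bach, 2021) and superconvergence of kernel interpolation (Schaback, 2018). Our contribution concerns finite widths, above all the first layer, whose kernel need not approach its limit.

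## 2 System Model

Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. Put
$$m=d-1,\qquad h=n^{-1/m}.$$
The training data are $(x_i,f(x_i)+\epsilon_i)$, $i\le n$. The bottom-layer weights are $V=(v_j)_{j\le p_1}$, and the initial middle-layer weights are $(w_k)_{k\le p_2}$. With $\sigma_v(x)=\max(v^Tx,0)$, define
$$\phi(x)=p_1^{-1/2}(\sigma_{v_j}(x))_j,\qquad s_w(x)=\mathbf 1\{w^T\phi(x)>0\},\qquad \Psi(x)=p_2^{-1/2}(s_{w_k}(x)\phi(x))_k.$$
Up to a scalar, $\Psi$ is the feature vector of JLS. Let $\hat K(x,z)=\Psi(x)^T\Psi(z)$ and $\mathbf K=(\hat K(x_i,x_j))_{ij}$. For the label vector $y$, the minimum $\ell_2$-norm solution is
$$\hat f(x)=\sum_i\hat K(x,x_i)(\mathbf K^{-1}y)_i.$$
We use the pseudoinverse if $\mathbf K$ is singular.

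**Assumption 1.** We have $d\ge3$. The $x_i$ and $v_j$ have law $\mu$, the $w_k$ are uniform on the unit sphere of $\mathbb R^{p_1}$, and all are independent. The noise vector $\epsilon$ is fixed, or independent of them.

Only the directions of the $w_k$ matter, so we take them to be standard Gaussian in the proofs.

## 3 Generalization Performance

### 3.1 The learnable set and the earlier bound

For a positive measure $\nu$ on $\mathbb S$, let $\theta_\nu(x,z)$ be the angle in $L^2(\nu)$ between $v\mapsto\sigma_v(x)$ and $v\mapsto\sigma_v(z)$. Set
$$K_\nu(x,z)=\frac{\pi-\theta_\nu(x,z)}{2\pi}\int\sigma_v(x)\sigma_v(z)\,d\nu(v).$$
A subscript $V$ refers to the empirical measure of the $v_j$. Then $K_V=\mathbb E_w\hat K$, and $K_\mu$ is the kernel $K^{\rm Three}$ of JLS. Let $\hat T,T_V,T$ be the integral operators of $\hat K,K_V,K_\mu$ on $L^2(\mu)$.

**Definition 1** (JLS). The learnable set consists of the functions $f=Tg$ with $\|g\|_\infty<\infty$.

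For such $f$ and a fixed test point $x$, JLS prove that with high probability
$$|\hat f(x)-f(x)|\lesssim\frac{\|g\|_\infty}{\sqrt n}+\Big(\frac{\|g\|_1}{\sqrt{p_2}}+\|g\|_1\sqrt[4]{\frac{\log p_1}{p_1}}+\frac{|\epsilon|}{\sqrt n}\Big)n^{\frac12+\frac2m}\sqrt{\log n}.\tag{1}$$
Their Condition 1 requires $p_1,p_2\gtrsim n^{4+4/m}$.

### 3.2 An upper bound on the generalization error

**Theorem 1.** For $\beta\in(0,1)$ there is $C=C(d,\beta)$ with the following property. Suppose that
$$n\ge C,\qquad p_1\ge C,\qquad p_2\ge C(n\log n+n^{2/m}\log^3n).$$
For each learnable $f=Tg$, with probability at least $1-\beta$, the matrix $\mathbf K$ is invertible and
$$\|\hat f-f\|\le C\log^2n\,\bigg[\|g\|_\infty\Big(\underbrace{h^d}_{\text{Term A}}+\underbrace{\sqrt{h/p_2}}_{\text{Term B}}+\underbrace{\sqrt{\min\{h^3/p_1,h^d\}}}_{\text{Term C}}\Big)+\underbrace{\frac{|\epsilon|}{\sqrt n}}_{\text{Term D}}\bigg].\tag{2}$$
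For each fixed $x$, with the same probability, $|\hat f(x)-f(x)|$ is at most $\sqrt n$ times the right side.

Even the pointwise statement improves the order of every term in (1). JLS do allow $d=2$ and input-dependent noise, and they have $\|g\|_1$ in the width terms. We do not recover these three features.

### 3.3 The roles of the two hidden layers

**A constant first layer suffices:** For constant $p_1$, Theorem 1 gives noiseless error $O(n^{-1/2-1/(2m)}\log^2n)$. In this regime $K_V$ does not converge to $K_\mu$, although the learnable set is defined through $K_\mu$.

**The dependence on both widths is sharp:**

**Theorem 2.** Let $d\ge4$, $\epsilon=0$, and $n\ge n_0(d)$. Suppose that $p_1\ge h^{3-d}\log^{3d}n$ and $p_2\ge n\log^{3d}n$. There is a deterministic $g$ with $\|g\|_\infty\le1$ such that, for $f=Tg$, with probability at least $c(d)>0$,
$$\|\hat f-f\|\ge\frac{h^d+\sqrt{h/p_2}+\sqrt{h^3/p_1}}{\log^5n}.$$
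If the two width terms sum to at least $h^d$, one may take $g\equiv1$.

In this range, up to logarithms, the infinite-width rate $h^d$ is reached exactly when $p_2\gtrsim n^{2+1/m}$ and $p_1\gtrsim n^{2-1/m}$. The explanation is smoothness. A second-layer neuron gives the features a jump, whose unresolved energy at scale $h$ is of order $h$. A first-layer neuron gives a kink, whose unresolved energy is of order $h^3$.

## 4 Narrow Hidden Layers

Interpolating arbitrary labels requires $p_1p_2\ge n$. The next result comes within a factor $n^{1/m}$ of this, up to logarithms.

**Theorem 3.** For $\beta\in(0,1)$ there is $C=C(d,\beta)$ with the following property. Let $n\ge C$ and $1\le\kappa\le n$, and suppose that
$$p_1\ge C\kappa\log n,\qquad p_2\ge C\big(n^{d/m}/\kappa+n^{2/m}\big)\log^3n.$$
For each learnable $f=Tg$, with probability at least $1-\beta$, the matrix $\mathbf K$ is invertible and
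$$\|\hat f-f\|\le C\kappa^{3/(2m)}\log^2n\,\Big[\|g\|_\infty\big(h^{d/2}+p_2^{-1/2}\big)+|\epsilon|/\sqrt n\Big].$$

For example, let $d\ge5$ and $\kappa=n^{d/(2m)}$. Two layers of width $O(\kappa\log^3n)$ then give noiseless error at most $n^{-d(d-4)/(4m^2)}$, up to logarithms.

## 5 Conclusion

We determined, up to logarithms, how the worst-case noiseless error depends on $n,p_1,p_2$ in the range of Theorem 2, and showed that learning is possible at much smaller widths. We do not claim sharpness for $d=3$, for $p_1<h^{3-d}$, or in Theorem 3. These cases, and the dependence of the constants on $d$, are left for future work.

## Appendix A. Proof of Theorem 1

Constants depend only on $d$ and $\beta$, and $n$ is large. "With high probability" (w.h.p.) means that enlarging the constants makes the failure probability any prescribed fraction of $\beta$. By Markov's inequality, bounds in expectation give such statements. By linearity we take $\|g\|_\infty\le1$.

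Appendix B defines an event "$V$ is regular" of probability at least $1-Ce^{-cp_1}$. Except in Appendix F, we work on this event, and expectations over $V$ include its indicator.

Let $\mathcal H$ be the space of functions $\alpha^T\Psi$, normed by the least possible $|\alpha|$. Write $\|u\|_n^2=n^{-1}\sum_iu(x_i)^2$. For a positive definite matrix $\mathbf B$, write $\|y\|_{\mathbf B}^2=y^T\mathbf B^{-1}y$, identifying a function with its values on the data. Thus $\|y\|_{\mathbf K}$ is the $\mathcal H$-norm of the minimum-norm interpolant of $y$. Finally, put
$$\delta_i=\min\{h,\min_{j\ne i}|x_i-x_j|\},\qquad\mathbf D=\operatorname{diag}(\delta_i).$$

**Step 1: construct two pseudo ground-truths.** For a bounded map $a:\mathbb R^{p_1}\to\mathbb R^{p_1}$, which may depend on $V$, set
$$f_a=\frac1{p_2}\sum_ks_{w_k}\,a(w_k)^T\phi,\qquad r_a=f_a-\mathbb E_wf_a.$$
Then $\|f_a\|_{\mathcal H}\le\|a\|_\infty$. Independence and (7) below give
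$$\mathbb E\,r_a(x)^2\le\frac{\|a\|_\infty^2}{p_2},\qquad\mathbb E|r_a(x)-r_a(z)|^2\le\frac{2\|a\|_\infty^2|x-z|}{p_2}.\tag{3}$$
The first choice is that of JLS: $a(w)=\int s_w\phi\,g\,d\mu$. It has $\|a\|_\infty\le1$, $f_a=\hat Tg$, and
$$f_a-f=r_a+r_V,\qquad r_V=(T_V-T)g.$$
The second choice removes the first-layer fluctuation $r_V$.

**Proposition 4.** For each regular $V$ there is $a$ with $\|a\|_\infty\lesssim\log n$ and $\|\mathbb E_wf_a-f\|_\infty\lesssim h^d$.

**Step 2: pass from the data to the sphere.** Let $\bar h=(C_0\log n/n)^{1/m}$ with $C_0$ large. Let $\mathcal L$ be the space of functions that are affine on each Voronoi cell of a fixed maximal $\bar h$-separated subset of $\mathbb S$.

**Proposition 5.** If $p_2\ge C\log n/h$, then w.h.p., for all $u\in\mathcal H$ and $q\in\mathcal L$,
$$\|u+q\|^2\le2\|u+q\|_n^2+\bar h^d\|u\|_{\mathcal H}^2.$$

**Step 3: estimate the cost of interpolating the fluctuations.**

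**Proposition 6.** Under the conditions of Theorem 1, w.h.p. $\mathbf K\succeq c\mathbf D$ and, for both choices of $a$,
$$\|r_a\|_{\mathbf K}^2\lesssim\|a\|_\infty^2\,n/p_2,\qquad\|r_V\|_{\mathbf K}^2\lesssim h^{3-d}\log n/p_1.$$

**Step 4: combine the estimates.** Put $r=f_a-f$ and $u=\hat f-f_a$. On the data, $u+r=\epsilon$. Hence, for every $q\in\mathcal L$,
$$\|\hat f-f\|\lesssim\|r-q\|+\|r-q\|_n+|\epsilon|/\sqrt n+\bar h^{d/2}\|u\|_{\mathcal H}.\tag{4}$$
Let $u_0$ be the orthogonal projection of $f_a$ in $\mathcal H$ onto the functions vanishing on the data. Then
$$\|u\|_{\mathcal H}\le\|u_0\|_{\mathcal H}+\|r\|_{\mathbf K}+\|\epsilon\|_{\mathbf K}.$$
By $\mathbf K\succeq c\mathbf D$ and Lemma 9(a), $\|\epsilon\|_{\mathbf K}\lesssim h^{-1/2}|\epsilon|$ w.h.p.

For the first choice of $a$, the usual superconvergence argument gives
$$\|u_0\|_{\mathcal H}^2=\langle u_0,\hat Tg\rangle_{\mathcal H}=\langle u_0,g\rangle\le\bar h^{d/2}\|u_0\|_{\mathcal H}.$$
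Since $(\bar h/h)^{d/2}\lesssim\log^{3/4}n$, we obtain
$$\|\hat f-\hat Tg\|_{\mathcal H}\lesssim h^{-d/2}\log^{3/4}n\,\Big(h^d+\sqrt{h/p_2}+\sqrt{h^3/p_1}+|\epsilon|/\sqrt n\Big).\tag{5}$$
On the cell with center $z$, take $q(x)=r_a(z)+\nabla r_V(z)^Tx$. The function $r-q$ is independent of the data. By (3) and Lemma 8, both of its squared norms in (4) have mean $O(\bar h/p_2+\bar h^3/p_1)$. This proves (2) with $h^3/p_1$ in Term C.

For the second choice, $\|u_0\|_{\mathcal H}\le\|f_a\|_{\mathcal H}\lesssim\log n$. Also $\|r_a\|_{\mathbf K}\lesssim\log n$, and $\|r-r_a\|_{\mathbf K}^2\lesssim h^{2d}\sum_i\delta_i^{-1}\lesssim h^d$ w.h.p. Taking $q=r_a(z)$ on each cell proves (2) with $h^d$ in Term C.

For fixed $x$, the nearest sample $x_i$ is w.h.p. within $Ch$, and
$$\hat f(x)-f(x)=\epsilon_i+[u(x)-u(x_i)]+[r(x)-r(x_i)].$$
By (7), the first bracket is w.h.p. $O(\sqrt h\,\|u\|_{\mathcal H})$, where $\sqrt h=\sqrt n\,h^{d/2}$. The second is w.h.p. $O(\sqrt{h/p_2}+h/\sqrt{p_1})$ for the first choice and $O(\sqrt{h/p_2}\log n+h^d)$ for the second. This gives the pointwise statement. ∎

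## Appendix B. Useful Notations and Lemmas

### B.1 Standard facts

Below, $\ell$ is the degree of a spherical harmonic, $H^s$ is a Sobolev space, and $B(x,t)$ is a cap of Euclidean radius $t$.

**(F1)** (Oliveira, 2010, Lemma 1 and the remark after it.) Take $N$ i.i.d. vectors in a separable Hilbert space, with squared norm at most $F$ and second-moment operator of norm at most $1$. Their empirical second moment is within $1/2$ of its mean in operator norm, except with probability $4N^2e^{-N/(80F)}$.

**(F2)** (Tropp, 2012, Theorem 1.1.) If $N$ i.i.d. $n\times n$ matrices satisfy $0\preceq Y\preceq R\mathbf B$ and $\mathbb EY\succeq\mathbf B\succ0$, their average dominates $\mathbf B/2$ except with probability $ne^{-N/(8R)}$.

**(F3)** (Bach, 2017a, Appendix D.) For $\omega$ uniform on $S^{D-1}$, the second-moment operator of $u\mapsto\mathbf 1\{\omega^Tu>0\}$ has eigenvalues $\asymp\ell^{-D}$ in odd degrees. Hence each odd $U\in H^{D/2}(S^{D-1})$ equals $\mathbb E_\omega[\alpha(\omega)\mathbf 1\{\omega^Tu>0\}]$ with $\mathbb E\alpha^2\lesssim\|U\|_{H^{D/2}}^2$. The operator $\Sigma=\mathbb E_v\,\sigma_v\otimes\sigma_v$ has eigenvalues $\lesssim(1+\ell)^{-d-2}$, with a matching lower bound in even degrees.

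**(F4)** The heat operator $P_t$ at time $t^2$ has a zonal probability kernel bounded by $Ck_t$, where $k_t(x,z)=t^{-m}e^{-c|x-z|^2/t^2}$ and $t\le1$. The multipliers of $I-P_t$ are $\asymp\min(1,\ell t)^2$. There is also an operator $Q_h$, bounded on $L^\infty$ uniformly in $h$, whose multipliers lie in $[0,1]$, equal $1$ for $\ell\le1/h$, and vanish for $\ell\ge4/h$ (Dai and Xu, 2013, §2.6).

**(F5)** (Szegő, 1975, Theorem 7.32.2, applied also to derivatives.) The Gegenbauer polynomials of $\mathbb S$, normalized by $\mathcal C_\ell(1)=1$, satisfy $|\mathcal C_\ell^{(i)}(s)|\lesssim\ell^{i-(d-2)/2}$ for $|s|\le1/2$, $\ell\ge1$ and fixed $i$.

**(F6)** If $\vartheta$ is the angle between $x$ and $z$, then $\cos\theta_\mu=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. So $1-\cos\theta_\mu$ is $\vartheta^2$ times a positive analytic function. It follows that $\theta_\mu\asymp|x-z|$ and that $K_\mu=k(\vartheta)$ with $k$ analytic on $[0,\pi]$. Moreover $k'(0)\ne0=k'(\pi)$. For such a kernel, Theorem 1 of Bietti and Bach (2021), with exponent $1/2$, gives eigenvalues $\asymp\ell^{-d}$ for large $\ell$.

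We also use that, for affine $q$ and small $t$,
$$\sup_{B(z,t)}q^2\lesssim t^{-m}\int_{B(z,t/2)}q^2\,d\mu.\tag{6}$$
Indeed, in tangent coordinates $ty$, the basis $1,\ y_i,\ t^{-2}(1-\sqrt{1-t^2|y|^2})$ converges uniformly to linearly independent polynomials.

### B.2 Regular first layers

For every $V$, the map $\phi$ is 1-Lipschitz and $|\phi|\le1$ on $\mathbb S$. Using $\theta\cos\theta\le\sin\theta$, we get
$$\mathbb E_w|s_w(x)\phi(x)-s_w(z)\phi(z)|^2=\tfrac12|\phi(x)-\phi(z)|^2+\tfrac{\theta_V}\pi\phi(x)^T\phi(z)\le2|x-z|.\tag{7}$$
The gradient of $w^T\phi$ is $p_1^{-1/2}\sum_jw[j]v_j\mathbf 1\{v_j^Tx>0\}$. Half-spaces form a VC class, so Dudley's entropy bound gives, for every $V$,
$$\mathbb E_w\operatorname{Lip}(w^T\phi)\lesssim1.\tag{8}$$

Fix a finite smooth partition of unity $(\chi_l)$ on $\mathbb S$, with $\chi_l$ supported in $B(c_l,1/4)$. For $x\ne z$, put $\varrho=|x-z|$ and
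$$b(v)=\Big(1,\ \sigma_v(x),\ \frac{\sigma_v(x)-\sigma_v(z)}\varrho,\ v\mathbf 1\{v^Tx>0\},\ v\mathbf 1\{v^Tz>0\}\Big),\qquad G_\nu(x,z)=\int bb^Td\nu.$$
Let $\eta_0=\eta_0(d)$ be small. Call $V$ **regular** if its empirical measure integrates every entry of every $bb^T$, and of every $vv^T\mathbf 1\{v\in B(c_l,1/2)\}$, to within $\eta_0$ of its $\mu$-integral. These functions form a bounded semialgebraic family, hence a VC-subgraph class. So regularity has probability at least $1-Ce^{-cp_1}$.

For regular $V$, define
$$\Phi=\frac{2d}{p_1}\sum_jv_j\sigma_{v_j},\qquad\Phi_0=\frac{c_d}{p_1}\sum_j\sigma_{v_j},\qquad\Phi_l=\Big(\sum_{j\in I_l}v_jv_j^T\Big)^{-1}\sum_{j\in I_l}v_j\sigma_{v_j}\quad(l\ge1),$$
where $c_d^{-1}=\int\sigma_v\,d\mu$ and $I_l=\{j:v_j\in B(c_l,1/2)\}$. Each is a linear function of $\phi$ whose matrix has bounded Frobenius norm. Comparing gradients shows that $\Phi(x)-x$ and $\Phi_0(x)-|x|$ are $O(\eta_0)$-Lipschitz on $\mathbb R^d$. All neurons in $I_l$ are active near $c_l$ and inactive near $-c_l$, so
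$$\Phi_l(x)=x\ \text{ on }B(c_l,1/2),\qquad\Phi_l(x)=0\ \text{ on }B(-c_l,1/2).\tag{9}$$

**Lemma 7.** There are fixed smooth compactly supported maps $H_1,H_2$ such that, whenever $G_\nu$ is entrywise within $2\eta_0$ of $G_\mu$,
$$\nabla_xK_\nu=H_1(G_\nu,\varrho),\qquad\nabla_x\nabla_zK_\nu=\varrho^{-1}H_2(G_\nu,\varrho)$$
away from the hyperplanes orthogonal to atoms of $\nu$. Here $K_\nu$ is extended 1-homogeneously in each variable.

*Proof.* In $L^2(\nu)$, put $\mathsf p=\sigma_\cdot(x)$, $\mathsf q=\sigma_\cdot(z)$ and $\mathsf e=(\mathsf p-\mathsf q)/\varrho$. By (F6), the Gram determinant of $(\mathsf p,\mathsf e)$ is bounded below for $\mu$, and hence for $\nu$. Let $\mathsf e^\perp$ be the part of $\mathsf e$ orthogonal to $\mathsf p$. The gradient of the kernel in $\mathsf p$ is
$$\frac{\pi-\theta}{2\pi}\,\mathsf q-\frac{\mathsf p\cdot\mathsf q}{2\pi|\mathsf p|}\frac{\mathsf e^\perp}{|\mathsf e^\perp|},\qquad\theta=\arg\big(|\mathsf p|^2-\varrho\,\mathsf p\cdot\mathsf e+i\varrho|\mathsf p||\mathsf e^\perp|\big).$$
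This is a combination of $\mathsf p$ and $\mathsf e$ whose coefficients are smooth in their Gram matrix and in $\varrho$, including at $\varrho=0$. The formula holds for any value of the scale $\varrho$, so we may freeze it. Differentiation in $\mathsf q$ is then $-\varrho^{-1}$ times differentiation in $\mathsf e$. The derivatives of $\mathsf p$ in $x$ and of $\mathsf q$ in $z$ are the last two blocks of $b$. The chain rule and a cutoff finish the proof. ∎

**Lemma 8.** For $x,x'\in\mathbb S$, almost surely $r_V(x)=\nabla r_V(x)^Tx$, and
$$\mathbb E\big[|\nabla r_V(x)|^2\,\big|\,v_1\big]\lesssim\frac1{p_1},\qquad\mathbb E|r_V(x')-\nabla r_V(x)^Tx'|^2\lesssim\frac{|x-x'|^3}{p_1}.$$

*Proof.* The identity is Euler's. Put $\Delta=G_V-G_\mu$. Since $b$ is bounded, $\mathbb E[|\Delta|^2\mid v_1]\lesssim1/p_1$, and Lemma 7 gives the first bound.

Let $t=|x-x'|$, and use primes for quantities at $(x',z)$. The third entry of $b$ changes by at most $2\min(1,t/\varrho)$, and the indicator changes with probability $O(t)$. Thus $\mathbb E|b-b'|^2\lesssim t/\varrho$. By Lemma 7, the increment of $\nabla_x(K_V-K_\mu)$ is at most a constant times
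$$|\Delta-\Delta'|+|\Delta|\,(|G_\mu-G_\mu'|+t).$$
Its mean square is $O(t/(\varrho p_1))$. As $m\ge2$, the function $1/\varrho$ is integrable in $z$. Hence $\mathbb E|\nabla r_V(x)-\nabla r_V(x')|^2\lesssim t/p_1$. For $t\le1$, integrate along the chord from $x$ to $x'$. For $t>1$, use the first bound. ∎

### B.3 Spacings of the data

**Lemma 9.** (a) $\mathbb E[\delta_i^{-1}\mid x_i]\lesssim1/h$.

(b) There is an event $\Omega$, depending only on the data and holding w.h.p., on which $\min_i\delta_i\ge ch^2$. For each fixed measurable $0\le\varphi\le1$, outside a subset of $\Omega$ of probability $O(n^{-20})$,
$$\sum_i\varphi(x_i)/\delta_i\lesssim h^{-d}\int\varphi\,d\mu+h^{-2}\log^2n.$$

*Proof.* For $t\le h$ we have $\Pr(\delta_i<t\mid x_i)\lesssim nt^m$. Integration gives (a), and a union bound gives $\min_i\delta_i\ge ch^2$ w.h.p. Let $\Omega$ require in addition that every cap of radius $h$ contain at most $C\log n$ samples.

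For adapted variables $0\le Y_j\le M$, the process $\exp(\sum_j(Y_j-2\mathbb E_{j-1}Y_j)/M)$ is a supermartingale. So, except with probability $n^{-20}$,
$$\textstyle\sum_jY_j\le2\sum_j\mathbb E_{j-1}Y_j+20M\log n.$$
In particular $\sum_i\varphi(x_i)\lesssim n\int\varphi\,d\mu+\log n$.

Put $\iota(x,z)=|x-z|^{-1}\mathbf 1\{ch^2\le|x-z|\le h\}$, so that $\int\iota(x,z)d\mu(z)\lesssim1/(nh)$. On $\Omega$, we have $\delta_i^{-1}\le h^{-1}+\sum_{j\ne i}\iota(x_i,x_j)$. Apply the martingale bound to
$$Y_j=\min\Big\{\sum_{i<j}\varphi(x_i)\iota(x_i,x_j),\ Ch^{-2}\log n\Big\}.$$
The truncation is inactive on $\Omega$, and the conditional means sum to $O(h^{-1}\sum_i\varphi(x_i))$. Reverse the order to handle the pairs with $i>j$. ∎

## Appendix C. Proof of Proposition 4

We express $x$ through boundedly many linear functions of $\phi(x)$, and treat the rest of a neuron as one additional coordinate. The multiscale extension is in the spirit of Jonsson and Wallin (1984), and the passage from Fourier integrals to thresholds follows Barron (1993).

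**Step 1: reduce to bounded dimension.** Put $Y=(\Phi,(\Phi_l)_{l\ge1})/\Phi_0\in\mathbb R^N$, where $N=N(d)$. Write $(\Phi_0,\Phi_0Y)=M\phi$, with $\|M\|_F\lesssim1$. By (9), the fixed smooth map $\mathcal P(y)=\sum_l\chi_l(y^0/|y^0|)\,y^l$ satisfies
$$\mathcal P(Y(x))=x/\Phi_0(x).$$
In particular, $Y$ is bi-Lipschitz on $\mathbb S$.

By (8), a standard Gaussian $w'$ satisfies $\operatorname{Lip}(w'^T\phi)\le C$ and $|Mw'|\le C$ with probability at least $1/2$. Fix such a $w'$, put $\zeta=w'^T\phi/\Phi_0$, and let $\Gamma=\{(Y(x),\zeta(x)):x\in\mathbb S\}$. For $t\le1$, the $t$-neighborhood of $\Gamma$ has volume $O(t^{N+1-m})$. It meets every line parallel to the last axis in length $O(t)$, because $\zeta$ is a Lipschitz function of $Y$.

**Step 2: split a function at one scale.** On $\mathbb R^{N+1}$, put $[U]_t=\sum_{i=0}^{d+1}t^i\|\nabla^iU\|_\infty$. Multiply $U$ by a mollified indicator that equals $1$ on $\Gamma$ and is supported in its $t$-neighborhood. The result $U'$ has $[U']_t\lesssim[U]_t$.

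Fix a smooth even $\varphi$ equal to $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. In Fourier variables $(\xi,\lambda)\in\mathbb R^N\times\mathbb R$, let $A_1$ and $A_2$ have symbols $\varphi(t|(\xi,\lambda)|/L)$ and $\varphi(L^{d+1}t\lambda)$, where $L\ge2$. Set
$$U^\sharp=A_1(I-A_2)U',\qquad U^\flat=(I-A_1)U'+A_1A_2U'.$$
Then $U=U^\sharp+U^\flat$ on $\Gamma$. Taylor's formula gives
$$\|\nabla^i(I-A_1)U'\|_\infty\lesssim(t/L)^{d+1-i}\|\nabla^{d+1}U'\|_\infty.$$
The operator $A_2$ is convolution along the last axis with a kernel of height $O(L^{-d-1}/t)$. Step 1 therefore gives $[A_2U']_t\lesssim L^{-d-1}[U]_t$. These constants do not depend on $L$, so we can fix $L=L(d)$ such that
$$[U^\flat]_{t/L}\le\tfrac12L^{-d}[U]_t.\tag{10}$$

**Step 3: represent $U^\sharp$ by thresholds.** Suppose that $[U]_t\lesssim t^d$. Then $|\widehat{U^\sharp}|\lesssim\|U'\|_{L^1}\lesssim t^{N+2}$. On the support of this transform, $|\lambda|\le2L/t$ and $|\xi|\le2L^{d+2}|\lambda|$. Substituting $\xi=\lambda\omega$ in the inversion formula gives
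$$U^\sharp(y,z)=\int_{|\omega|\le2L^{d+2}}F_\omega(\omega^Ty+z)\,d\omega,\qquad F_\omega(s)=c\int\widehat{U^\sharp}(\lambda\omega,\lambda)|\lambda|^Ne^{i\lambda s}d\lambda.$$
Both $F_\omega$ and $F_\omega'$ are $O(1)$. On $\Gamma$, the argument $\omega^Ty+z$ lies in a fixed interval $[-R,R]$, where
$$F_\omega(s)=\int_{-R-1}^{-R}F_\omega(-R)\mathbf 1\{s>\gamma\}d\gamma+\int_{-R}^RF_\omega'(\gamma)\mathbf 1\{s>\gamma\}d\gamma.$$
So on $\Gamma$, the function $U^\sharp$ is an integral, with bounded density over a fixed bounded set of $(\omega,\gamma)$, of
$$\mathbf 1\{\omega^TY(x)+\zeta(x)>\gamma\}=s_{w'+M^T(-\gamma,\omega)}(x).$$

**Step 4: sum over scales.** Let $t_j=L^{-j}$. With $k$ as in (F6), define the smooth kernels
$$k^{(j)}(\vartheta)=k(\vartheta)-(k(\vartheta)-k(0))\varphi(2\vartheta/t_j)-(k(\vartheta)-k(\pi))\varphi(2(\pi-\vartheta)/t_j).$$
The difference $k^{(j)}-k^{(j-1)}$ is supported where $\min(\vartheta,\pi-\vartheta)\asymp t_j$, and its $i$-th derivatives in $x$ are $O(t_j^{1-i})$. Integrating $k^{(0)}$ and these differences against $g$ gives $f=\sum_{j\ge0}f_j$ with $\|\nabla^if_j\|_\infty\lesssim t_j^{d-i}$.

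Extend $f_j$ 1-homogeneously, compose it with $\mathcal P$, and multiply by a fixed cutoff. This gives $\tilde f_j$ on $\mathbb R^{N+1}$, equal to $f_j/\Phi_0$ on $\Gamma$, with $[\tilde f_j]_{t_j}\lesssim t_j^d$. Define $U_0=\tilde f_0$ and $U_{j+1}=\tilde f_{j+1}+U_j^\flat$, splitting $U_j$ at scale $t_j$. By (10), $[U_j]_{t_j}\lesssim t_j^d$ uniformly in $j$. Choose $J\lesssim\log n$ with $t_J\le h$. Then on $\Gamma$,
$$f/\Phi_0=\sum_{j<J}U_j^\sharp+O(h^d).$$

Apply Step 3, average over the admissible $w'$, and substitute $w=w'+\mathsf m$ with $\mathsf m=M^T(-\gamma,\omega)$. The Gaussian density ratio $\exp(\mathsf m^Tw'+|\mathsf m|^2/2)$ is bounded, since $|Mw'|\le C$. Hence $f=\mathbb E_w[\alpha(w)s_w\Phi_0]+O(h^d)$ with $|\alpha|\lesssim\log n$. Since $\Phi_0$ is a bounded linear function of $\phi$, the proposition follows. ∎

## Appendix D. Proof of Proposition 5

Take a cell with center $z$, and write $w=\gamma\,\phi(z)/|\phi(z)|+w^\perp$ with $\gamma$ standard normal. Regularity gives $|\phi(z)|\ge c$. If $s_w$ is not constant on the cell, then $|\gamma|\lesssim\bar h\operatorname{Lip}(w^{\perp T}\phi)$. By independence and (8), this has probability $O(\bar h)$.

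By Chernoff's bound and a union bound, w.h.p. every cell is cut by only $O(\bar hp_2)$ neurons. Then $\Psi$ has oscillation $O(\sqrt{\bar h})$ on every cell. Each cell lies between concentric caps of radii $\bar h/2$ and $\bar h$. So (6) gives, for $e=\alpha^T\Psi+q$,
$$\sup_xe(x)^2\le C\bar h^{-m}\big(\|e\|^2+\bar h^d|\alpha|^2\big),$$
with $C$ independent of $C_0$. Apply (F1) to the evaluation functionals on pairs $(\alpha,q)$, using the Hilbert norm in parentheses. For large $C_0$, w.h.p.
$$\|e\|^2\le\|e\|_n^2+\tfrac12\big(\|e\|^2+\bar h^d|\alpha|^2\big)$$
for all pairs. Rearranging proves the claim. ∎

## Appendix E. Proof of Proposition 6

**Step 1: view neurons as warped hemispheres.** Let $D\in\{d,d+1\}$. Generate a neuron as $w=W^T\omega$, where $W$ is a $D\times p_1$ standard Gaussian matrix and $\omega$ is independent and uniform on $S^{D-1}$. Let $M_*\phi$ equal $\Phi$ if $D=d$, and $(\Phi,\Phi_0)$ otherwise.

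By (8), for a large constant $\Lambda$ the symmetric set $\{W:\operatorname{Lip}(W\phi)\le\eta_0\Lambda\}$ has probability at least $1/2$. Its translate $\mathcal G$ by $\Lambda M_*$ has probability at least $\frac12e^{-\Lambda^2\|M_*\|_F^2/2}\ge c$. For $W\in\mathcal G$, set $Z=W\phi/\Lambda$ and $\Theta=Z/|Z|$. Then
$$s_w(x)=\mathbf 1\{\omega^T\Theta(x)>0\}.$$
The map $Z$ is positively homogeneous, and is an $O(\eta_0)$-Lipschitz perturbation of $x$ or of $(x,|x|)$. So for $D=d$, the map $\Theta$ is a bi-Lipschitz homeomorphism of $\mathbb S$ within $O(\eta_0)$ of the identity. For $D=d+1$, it is a bi-Lipschitz embedding into $\{u\in S^d:u_{d+1}>1/2\}$.

As in Rakhlin and Zhai (2019), interpolate values $y_i$ at $\Theta(x_i)$ by disjoint smooth bumps of radii $c\delta_i$. Their sum $U$ has $\|U\|_{H^s}^2\lesssim\sum_iy_i^2\delta_i^{D-1-2s}$ for $s=0$ and $s=D$. Interpolation between these bounds gives
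$$\|U\|_{H^{D/2}}^2\lesssim\sum_iy_i^2/\delta_i.\tag{11}$$
For $D=d+1$, take the odd extension, apply (F3), and average over $\mathcal G$. Every $y$ is then represented as $y_i=\mathbb E[\alpha s_w(x_i)]$ with $\mathbb E\alpha^2\lesssim\|y\|_{\mathbf D}^2$. Equivalently,
$$\mathbf S:=\big(\mathbb E_ws_w(x_i)s_w(x_j)\big)_{ij}\succeq c\mathbf D.\tag{12}$$
From now on $D=d$.

**Step 2: build a reference matrix.** Put $\psi_l=c_l^T\Phi_l$. Fix smooth $(-1)$-homogeneous functions $\eta_l$ ($l\ge1$) equal to $1/(c_l^Tx)$ on $B(c_l,1/2)$. On the data, define
$$\mathbf Y=\mathbf 1_{\mathcal G}\sum_l(s_w\psi_l)(s_w\psi_l)^T,\qquad\mathbf B=\mathbb E_{W,\omega}\mathbf Y.$$
Suppose that $U_l(\Theta x_i)=\eta_l(x_i)y_i$, and let $\tilde U_l(u)=(\chi_lU_l)(u)-(\chi_lU_l)(-u)$. By (9), $\psi_l$ kills the second term, and
$$y_i=\sum_l\psi_l(x_i)\tilde U_l(\Theta x_i).$$
Thus (F3) gives $\|y\|_{\mathbf B}^2\lesssim\sum_l\mathbb E_W\mathbf 1_{\mathcal G}\|U_l\|_{H^{d/2}}^2$. In particular, $\mathbf B\succeq c\mathbf D$ by (11).

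For a bounded function $r$, put $r^{(l)}=(\eta_lr)\circ\Theta^{-1}$ and
$$\mathcal E_t(r)=\sum_l\mathbb E_W\mathbf 1_{\mathcal G}\|(I-P_t)r^{(l)}\|^2,\qquad\varphi_r(x)=\sum_l\mathbb E_W\mathbf 1_{\mathcal G}\big((I-Q_h)r^{(l)}\big)^2(\Theta x).$$
Take $U_l$ to be $Q_hr^{(l)}$ plus bumps correcting its values on the data. By (F4) and (11),
$$\|r\|_{\mathbf B}^2\lesssim\|r\|^2+\sum_{\substack{t\text{ dyadic}\\h\le t\le1}}t^{-d}\mathcal E_t(r)+\sum_i\frac{\varphi_r(x_i)}{\delta_i}.\tag{13}$$
Moreover $\varphi_r\lesssim\|r\|_\infty^2$ and $\int\varphi_r\,d\mu\lesssim\mathcal E_h(r)$. If $r$ is independent of the data, Lemma 9(a) shows that the last sum has mean $O(h^{-d}\mathcal E_h(r))$.

A zonal average about a point annihilates linear functions orthogonal to that point. Hence, for any function $\rho$ and any field $\gamma(x)\perp\Theta(x)$, Jensen's inequality and a change of variables give
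$$\|(I-P_t)(\rho\circ\Theta^{-1})\|^2\lesssim\iint k_t(x,x')\,|\rho(x')-\rho(x)-\gamma(x)^T\Theta(x')|^2\,d\mu\,d\mu,\tag{14}$$
after decreasing the constant $c$ in $k_t$.

**Step 3: show that $\mathbf K\succeq c\mathbf B$.** Fix a neuron with $W\in\mathcal G$. Its boundary is a bi-Lipschitz image of an equator, so the $t$-neighborhood of the boundary has measure $O(t)$. By (14) with $\gamma=0$, we get $\mathcal E_t(s_w\psi_l)\lesssim t$. Then (13) and Lemma 9(b) give
$$\operatorname{tr}(\mathbf B^{-1}\mathbf Y)\le R:=C(n+h^{-2}\log^2n)$$
on $\Omega$, except with probability $O(n^{-20})$ over the data.

By Fubini and Markov, w.h.p. the data are such that this inequality fails only for a set of neurons of probability $n^{-10}$. Since $\mathbf Y\preceq CnI$ and $\mathbf B\succeq ch^2I$, discarding those neurons leaves a mean of at least $\mathbf B/2$. By (F2), w.h.p. $p_2^{-1}\sum_k\mathbf Y_k\succeq\mathbf B/4$. Each $\psi_l$ is a bounded linear function of $\phi$, so $\mathbf K\succeq c\mathbf B\succeq c'\mathbf D$.

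**Step 4: estimate the fluctuations.** By (3) and (14), $\mathbb E\mathcal E_t(r_a)\lesssim\|a\|_\infty^2t/p_2$. Now (13) gives the bound for $r_a$.

For $r_V$, let $\rho=\eta_lr_V$, which is 0-homogeneous. Lemma 8 and the product rule give
$$\mathbb E|\rho(x')-\rho(x)-\nabla\rho(x)^Tx'|^2\lesssim|x-x'|^3/p_1.$$
Let $Z'$ be the Jacobian of $Z$, and choose $\gamma(x)=|Z(x)|\,Z'(x)^{-T}\nabla\rho(x)$. Euler's identities show that $\gamma(x)\perp\Theta(x)$ and
$$|\gamma(x)^T\Theta(x')-\nabla\rho(x)^Tx'|\lesssim|\nabla\rho(x)|\big(|x-x'|^2+|Z(x')-Z'(x)x'|\big).$$
Only first-layer neurons separating $x$ from $x'$ contribute to the last difference. Thus
$$\mathbb E_W\mathbf 1_{\mathcal G}|Z(x')-Z'(x)x'|^2\lesssim\frac{|x-x'|^2}{p_1}\sum_j\mathbf 1\{v_j\text{ separates }x,x'\}.$$
Each of these events has probability $O(|x-x'|)$. Conditionally on it, $\mathbb E|\nabla\rho(x)|^2\lesssim1/p_1$ by Lemma 8. Therefore (14) gives $\mathbb E\mathcal E_t(r_V)\lesssim t^3/p_1$, and (13) finishes the proof. ∎

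The same computation with $Z(x)=x$ and $\rho=r_V/|x|$ gives, for $\|a\|_\infty\le1$,
$$\mathbb E\|(I-P_t)(r_a+r_V)\|^2\lesssim t/p_2+t^3/p_1.\tag{15}$$

## Appendix F. Proof of Theorem 2

Let $\mathcal A=h^d+\sqrt{h/p_2}+\sqrt{h^3/p_1}$. Here constants depend only on $d$.

**Step 1: the case $h^d>\mathcal A/2$.** Choose a band of degrees $\ell\asymp1/h$ whose total dimension lies between $2n$ and $Cn$. Let $g$ be an isotropic Gaussian element of this band with $\mathbb E\|g\|^2=1$. With probability tending to one, $\|g\|_\infty\lesssim\sqrt{\log n}$, by Bernstein's inequality for polynomials and a union bound over a net.

The estimator lies in the span of the $\hat K(\cdot,x_i)$, which is independent of $g$. The band contains an $n$-dimensional subspace orthogonal to this span. By (F6), the projection of $Tg$ onto it has covariance at least $ch^{2d}n^{-1}I$. So $\|\hat f-Tg\|\gtrsim h^d$ with probability tending to one. Rescaling and Fubini give a deterministic $g$.

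**Step 2: reduce the other case to a test function.** Now suppose $h^d\le\mathcal A/2$. Take $g\equiv1$, so that $f$ is constant, and set
$$r=\hat T1-f,\qquad t=h/\log^3n,\qquad e_*^2=\max\{t/p_2,\ t^3/p_1\}.$$
The hypotheses give $p_2\ge t^{-m}$ and $p_1\ge t^{3-d}\ge1/t$. We will construct a random function $\tau$ such that
$$\mathbb E\langle r,\tau\rangle\ge c,\quad\mathbb E|\langle r,\tau\rangle|^{4/3}\le C,\quad\mathbb E\|\tau\|^2\le Ce_*^{-2},\quad\mathbb E\langle\tau,\hat T\tau\rangle\le Ct^de_*^{-2}.\tag{16}$$
By Hölder's inequality, the first two bounds give $\langle r,\tau\rangle\ge c/2$ with probability at least some $c_1>0$. Also,
$$\langle r,\tau\rangle\le\|\hat f-f\|\,\|\tau\|+\|\hat f-\hat T1\|_{\mathcal H}\,\langle\tau,\hat T\tau\rangle^{1/2}.$$
Apply Markov's inequality and (5), with total failure probability $c_1/2$. With probability at least $c_1/2$,
$$e_*\lesssim\|\hat f-f\|+(t/h)^{d/2}\mathcal A\log^{3/4}n.$$
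We have $e_*\gtrsim\mathcal A\log^{-9/2}n$. Since $d\ge4$, the last term is at most $\mathcal A\log^{-21/4}n$. The theorem follows once (16) is proved.

**Step 3: the test function when $e_*^2=t/p_2$.** Set $\tau=0$ for irregular $V$, and fix a regular $V$. Write
$$\zeta_w=s_w\gamma_w,\qquad\gamma_w(x)=\int s_w(z)\,\phi(x)^T\phi(z)\,d\mu(z),$$
so that $\hat T1=p_2^{-1}\sum_k\zeta_{w_k}$. Let $\mathcal G'$ be the event that $W\in\mathcal G$ and $\int s_w\,d\mu\ge1/2$. The function $\gamma_w$ is 1-Lipschitz. On $\mathcal G'$ it is bounded below, because $\phi(x)^T\phi(z)\ge c$ on a set of $z$ of measure $3/4$.

We claim that every subspace $E\subset L^2(\mu)$ of dimension at most $N\ge1$ satisfies
$$\mathbb E\,\mathbf 1_{\mathcal G'}\operatorname{dist}(\zeta_w,E)^2\gtrsim N^{-1/m}.\tag{17}$$
This holds with $s_w$ in place of $\zeta_w$. To see it, condition on $W$, change variables by $\Theta$, and sum the eigenvalues in (F3) beyond the $N$-th. After adding constants to $E$, the symmetry $s_{-w}=1-s_w$ shows that restricting to $\mathcal G'$ loses at most a factor $2$.

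To pass to $\zeta_w$, partition $\mathbb S$ into $O(\eta^{-m})$ pieces of diameter at most $\eta$. Divide each piece into $O(N)$ cells of diameter at most $t'=\eta N^{-1/m}$. Let $\gamma_w^0$ be a value of $\gamma_w$ on each piece, and write
$$s_w=\zeta_w/\gamma_w^0+s_w(1-\gamma_w/\gamma_w^0).$$
The first term is within $C\operatorname{dist}(\zeta_w,E)$ of the span of the restrictions of $E$ to pieces. The second is $O(\eta)$, and has oscillation $O(t')$ on cells not cut by $s_w$. The cut cells have total measure $O(t')$. So its squared distance to the cellwise constant functions is $O(t'^2+\eta^2t')$. The two spaces together have dimension $O(t'^{-m})$, whence
$$ct'\le C\,\mathbb E\,\mathbf 1_{\mathcal G'}\operatorname{dist}(\zeta_w,E)^2+C\eta t'.$$
A small constant $\eta$ proves (17).

Now let $Q_0$ project off the functions that are constant on each of $O(t^{-m})$ cells of diameter at most $t$. By (7), $\operatorname{tr}(Q_0T_VQ_0)\lesssim t$. Let $Q$ project off these functions, the top $\lceil t^{-m}\rceil$ eigenvectors of $Q_0T_VQ_0$, and the two functions $\mathbb E\zeta_w$ and $\mathbb E\mathbf 1_{\mathcal G'}\zeta_w$. Then
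$$\|QT_VQ\|_{\rm op}\lesssim t^d,\qquad\mathbb E\|Qr\|^2\lesssim t/p_2.$$
On $\mathcal G'$ we also have $\|Q\zeta_w\|^2\le\|Q(s_w\phi)\|^2\lesssim t$, where the middle norm sums over coordinates.

Set $\tau=\sum_k\tau_k$ with $\tau_k=t^{-1}\mathbf 1_{\mathcal G'}Q\zeta_{w_k}$. The summands are independent and centered, with $\|\tau_k\|^2\lesssim1/t$. Hence $\mathbb E\|\tau\|^4\lesssim(p_2/t)^2$. Since $\langle r,\tau\rangle=\langle Qr,\tau\rangle$, Hölder's inequality gives the two middle bounds of (16). By (17),
$$\mathbb E\langle r,\tau\rangle=t^{-1}\mathbb E\mathbf 1_{\mathcal G'}\|Q\zeta_w\|^2\gtrsim1.$$
Finally,
$$\mathbb E\langle\tau,\hat T\tau\rangle=\mathbb E|\langle\tau_1,s_{w_1}\phi\rangle|^2+(p_2-1)\mathbb E\langle\tau_1,T_V\tau_1\rangle\lesssim1+p_2t^m\lesssim t^de_*^{-2}.$$

**Step 4: the test function when $e_*^2=t^3/p_1$.** In this step expectations are over all $V$. All integrands are bounded by a power of $p_1$, because $p_1\ge1/t$. So irregular $V$ contribute only $O(e^{-cp_1})$.

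Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$ that is the $d$-th derivative of another function in $C_c^\infty(-1,1)$. Let $\varpi$ be the density of $v^Tx$ under $\mu$, and put
$$\tau_v(x)=\frac{\varphi''(v^Tx/t)}{t^2\,\varpi(v^Tx)},\qquad\tau=\sum_j\tau_{v_j}.$$
The function $\tau_v(x)$ has mean zero in each variable, and $\|\tau_v\|^2\lesssim t^{-3}$. This gives the third bound in (16).

The Funk–Hecke multipliers of $\tau_v$ are $\lambda_\ell=\int t^{-2}\varphi''(s/t)\mathcal C_\ell(s)ds$. Use (F5), integrating by parts $d+2$ times when $\ell t\le1$. This yields
$$\lambda_\ell^2\lesssim t^{d-4}\min(1,\ell t)^4.\tag{18}$$
Thus $\|(I-P_t)^{-1}\tau_v\|^2\lesssim t^{-3}$ and $\mathbb E\|(I-P_t)^{-1}\tau\|^4\lesssim e_*^{-4}$. With (15) and Hölder's inequality, this proves the second bound.

Integration by parts along meridians gives $\langle\tau_v,u\rangle=\int J_v^T\nabla u\,d\mu$ for Lipschitz $u$, where $|J_v(x)|\lesssim t^{-1}\mathbf 1\{|v^Tx|\le t\}$. The measure $|J_v|d\mu$ gives mass $O(\varrho^{m-1})$ to caps of radius $\varrho$. Since $m\ge3$,
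$$\iint\frac{|J_v(x)|\,|J_{v'}(z)|}{|x-z|}\,d\mu\,d\mu\lesssim1.\tag{19}$$

Let $T_1,T_2,T_{12}$ be $T_V$ with the indicated first-layer neurons deleted, keeping the weights $1/p_1$. By Lemma 7 and (19), the first difference $T_V-T_1$ has bilinear form $O(1/p_1)$ on any pair $\tau_v,\tau_{v'}$. The second difference $T_V-T_1-T_2+T_{12}$ has bilinear form $O(1/p_1^2)$. By independence and centering, only the second difference contributes to the mean of a cross term, so
$$|\mathbb E\langle\tau_{v_1},T_V\tau_{v_2}\rangle|\lesssim p_1^{-2}.$$
By (18), (F4) and (7),
$$\mathbb E\langle\tau_{v_1},T_1\tau_{v_1}\rangle\lesssim t^{d-4}\,\mathbb E\operatorname{tr}((I-P_t)T_1)\lesssim t^{d-3}.$$
Therefore $\mathbb E\langle\tau,\hat T\tau\rangle=\mathbb E\langle\tau,T_V\tau\rangle\lesssim p_1t^{d-3}+1$, which is the fourth bound.

It remains to prove the first. By centering, Lemma 7 and Taylor's formula,
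$$\mathbb E\langle r,\tau\rangle=p_1\mathbb E\langle(T_V-T_1)1,\tau_{v_1}\rangle=\langle I_v,\tau_v\rangle+O(p_1^{-1/2}),$$
where $I_v(x)=\int\partial_sK_{\mu+s\delta_v}(x,z)|_{s=0}\,d\mu(z)$ and $\delta_v$ is a point mass. Writing $\theta=\theta_\mu(x,z)\in(0,\pi/2]$, the integrand is
$$\frac{\pi-\theta+\cot\theta}{2\pi}\,\sigma_v(x)\sigma_v(z)-\frac{\cot\theta\cos\theta}{4\pi}\big(\sigma_v(x)^2+\sigma_v(z)^2\big).$$
Both coefficients are integrable zonal kernels. Convolution with such a kernel commutes with rotations, so it preserves Lipschitz and $C^1$ functions. Hence, with $s=v^Tx$ near $0$,
$$I_v=\max(s,0)\,a_1(s)+a_2(s),$$
where $a_1$ is Lipschitz, $a_1(0)>0$, and $a_2$ is $C^1$. The derivative of this function jumps by $a_1(0)$ at $0$. One integration by parts gives $\langle I_v,\tau_v\rangle\to\varphi(0)a_1(0)>0$ as $t\to0$. This proves (16). ∎

## Appendix G. Proof of Theorem 3

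**Step 1: build bumps from the first layer.** Let $\rho=\kappa^{-1/m}$ and $t=\eta\rho$, with $\eta$ a small constant, and put $\lambda=t^{d+2}$. We use the leverage-score argument of Bach (2017b). By rotation invariance and (F3),
$$\|(\Sigma+\lambda)^{-1/2}\sigma_v\|^2=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\lesssim t^{-m}.$$
So (F1) gives $\Sigma_V+\lambda\succeq(\Sigma+\lambda)/2$ w.h.p., where $\Sigma_V$ is the empirical version of $\Sigma$. By Chernoff's bound on a net, w.h.p. each cap of radius $t$ also meets only $O(tp_1)$ hyperplanes $v_j^\perp$.

For each $z$ in a $\rho$-net of size $O(\kappa)$, take an even smooth bump $0\le\chi_z\le1$ of scale $\rho$ that equals $1$ on $B(\pm z,\rho)$. By (F3),
$$\min_\alpha\big\{\|\alpha^T\phi-\chi_z\|^2+\lambda|\alpha|^2\big\}=\lambda\langle\chi_z,(\Sigma_V+\lambda)^{-1}\chi_z\rangle\lesssim\lambda\|\chi_z\|^2_{H^{(d+2)/2}}\lesssim\lambda\rho^{-3}.$$
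Let $\psi_z=\alpha_z^T\phi$ be the minimizer. On any cap of radius $t$, it differs from a linear function by $O(|\alpha_z|t^{3/2})=O(\eta^{3/2})$. There $\chi_z$ differs from a constant by $O(\eta)$. By (6), for small $\eta$,
$$\|\psi_z-\chi_z\|_\infty\le C\big(t^{-m/2}\|\psi_z-\chi_z\|+\eta\big)\le C'\eta\le\tfrac12.$$
Also $\|\psi_z\|^2\lesssim\rho^m$. Lemma 9(b) now gives, w.h.p. for all $z$ in the net,
$$\sum_i\psi_z(x_i)^2/\delta_i\le R:=C(h^{-d}/\kappa+h^{-2}\log^2n).$$

**Step 2: bound the Gram matrix.** Let $\mathbf F$ have rows $\phi(x_i)^T$, and put
$$\mathbf P=\mathbf F\big(\rho^3I+R^{-1}\mathbf F^T\mathbf D^{-1}\mathbf F\big)^{-1}\mathbf F^T.$$
Then $\rho^3\mathbf P\preceq\mathbf F\mathbf F^T$ and $\mathbf P\preceq R\mathbf D$. Testing with $\alpha_z$ for a net point within $\rho$ of $x_i$ gives
$$\mathbf P_{ii}=\sup_{\alpha\neq0}\frac{(\alpha^T\phi(x_i))^2}{\rho^3|\alpha|^2+R^{-1}\|\mathbf F\alpha\|_{\mathbf D}^2}\ge c.$$
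Let $\mathbf S_k=\operatorname{diag}(s_{w_k}(x_i))$. We have $\mathbf S_k\mathbf P\mathbf S_k\preceq R\mathbf D$. Its mean is the entrywise product $\mathbf S\circ\mathbf P$, which dominates $c\mathbf D$ by (12) and Schur's product theorem. Since $p_2\ge CR\log n$, (F2) gives w.h.p.
$$\mathbf K=\frac1{p_2}\sum_k\mathbf S_k\mathbf F\mathbf F^T\mathbf S_k\succeq c\rho^3\mathbf D.$$

**Step 3: bound the error.** Take $a$ from Proposition 4 and $r=f_a-f$. By (3), $\mathbb E\,r(x)^2\lesssim\log^2n/p_2+h^{2d}$. By Step 2 and Lemma 9(a), w.h.p.
$$\|\hat f-f_a\|_{\mathcal H}\lesssim\log n+\rho^{-3/2}h^{-d/2}\Big(\frac{\log n}{\sqrt{p_2}}+h^d+\frac{|\epsilon|}{\sqrt n}\Big).$$
Proposition 5 applies, and (4) with $q=0$ proves the theorem. ∎
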